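\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Tr}{\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{When Embedding Models Retrieve Alike:\\ Shared Neighbors Force Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Procrustes alignment assume that two embedding models have nearly the same dot products.
What is usually measured is much weaker: the models share a fraction $r$ of their top $k$ results among $N$ documents, and $r$ is often small.
We prove that in high dimension this already forces an isometry.
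Each model is assumed to satisfy standard concentration inequalities, and the dependence between the two is arbitrary.
When $N/k$ grows, but not too fast relative to the dimension $D$, one orthogonal matrix aligns a fraction $r-o(1)$ of all objects with error $o(1)$.
The fraction and the rate of the error in $N/k$ are optimal.
For embeddings that are uniform on the sphere, the result holds throughout the range $\log(N/k)=o(D)$ and fails beyond it.
The main tool is a new limit theorem: seen along an independent subgaussian direction, every bounded subgaussian vector is a Gaussian mixture, far into the tails.
\end{abstract}

\section{Introduction}

An orthogonal map often suffices to make two embedding models work together.
\citet{maystre} give an explanation: if dot products differ by $\delta$ in root mean square, then the Procrustes solution has mean squared error at most $\sqrt{2D}\,\delta$.
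Dot products of well-spread unit vectors have size $D^{-1/2}$, so this bound is informative only when the similarities of typical, unrelated pairs agree to within a small relative error.
The evidence that we have about pairs of models is of another kind.
\begin{description}
\item[Agreement is ordinal.] Retrieval systems are compared through their result lists, as in the recall and nDCG experiments of \citet{maystre}.
\item[Agreement is local.] Models appear to agree on near neighbors much more than on distant pairs \citep{groger,chen}.
\item[Agreement is partial.] \citet{huh} find neighbor overlaps of about $0.16$ between vision and language models, and ask whether such a value indicates strong or weak alignment.
\end{description}
We ask what this evidence implies.
If two models share some of their top results, must there be an orthogonal map between them?

In low dimension the answer is no, because one can cut the space into patches and move each patch separately.
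We show that for concentrated, high-dimensional embeddings the answer is yes.
An overlap of $r$ certifies that a fraction $r$ of the objects is related by one and the same isometry.

\paragraph{Contributions.}
Our main result is this inverse theorem for top-$k$ overlap (Theorem~\ref{thm:main}).
We also find the sharp exponent for overlaps that tend to zero (Theorem~\ref{thm:small}) and the sharp range of corpus sizes on the sphere (Theorem~\ref{thm:sphere}).
The isometries can be recovered by running Procrustes on the shared neighbors of a few queries (Corollary~\ref{cor:alg}).
The underlying limit theorem (Theorem~\ref{thm:clt}) assumes no independence between coordinates and no log-concavity, and may be useful elsewhere.

\subsection{Preliminaries and notation}

Objects $\omega$ are drawn from a distribution $\mu$.
Two models map them to unit vectors $x(\omega),y(\omega)\in\R^D$, with zero padding if their dimensions differ.
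We write $x_j=x(\omega_j)$ and $y_j=y(\omega_j)$.
Fix $1\le k<N$, and let $p=k/N$ and $L=\log(N/k)$.
Given a query $\omega_0$, draw a corpus $\omega_1,\dots,\omega_N$ independently from $\mu$.
Let $I_x$ and $I_y$ index the $k$ largest values of $x_0^\Tr x_j$ and of $y_0^\Tr y_j$, with ties broken arbitrarily.
The \emph{overlap} and the \emph{alignable fraction} are
\[
r(\omega_0)=\tfrac1k\,\E\big[\,|I_x\cap I_y| \bigm| \omega_0\big],\qquad r=\E\,r(\omega_0),\qquad
a(\theta)=\sup_{Q\in\mathcal O_D}\mu\big(\|Qx-y\|^2\le\theta\big),
\]
where $\mathcal O_D$ is the orthogonal group.
Thus $r$ is the expected recall@$k$ of one model against the other, also known as the mutual $k$-nearest-neighbor score.

A random vector $z$ is \emph{$\sigma$-subgaussian} if $\E e^{w^\Tr z}\le e^{\sigma^2\|w\|^2/2}$ for all $w$.
Let $\hat x=\sqrt D\,x$ and $S_x=\E\hat x\hat x^\Tr$.
The model $x$ is \emph{$\sigma$-regular} if $\hat x$ is $\sigma$-subgaussian and
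\begin{equation}\label{eq:reg}
\Pb\big(|\langle A,\hat x\hat x^\Tr-S_x\rangle|> s\|A\|_F\big)\le 2e^{-s/\sigma^2}\qquad\text{for all matrices $A$ and all $s>0$.}
\end{equation}
It is \emph{isotropic} if $S_x=I$.
Both conditions of regularity hold when $\hat x$ is centered and has dimension-free Gaussian concentration for convex Lipschitz functions \citep{adamczak}.
Examples are uniform binary codes, the uniform law on the sphere (which contrastive losses promote, see \citealp{wang}), and images of that law under odd $O(1)$-Lipschitz maps of the sphere.
Regularity concerns each model alone. \emph{We assume nothing about the joint law of $(x,y)$.}

We write $\bar\Phi$ for the standard normal tail and $\|\cdot\|_*$ for the nuclear norm.
Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $\sigma$ and may change from line to line.

\section{Related work}

\paragraph{Procrustes bounds.}
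\citet{tu}, \citet{ariascastro}, \citet{harvey} and \citet{maystre} bound the alignment error by the distance between Gram matrices.
We find subpopulations on which that distance is small, and then apply the bound of \citeauthor{maystre} to them.

\paragraph{Rigidity and ordinal embedding.}
\citet{beckman} show that a self-map of $\R^D$, $D\ge2$, preserving one distance is an isometry.
\citet{benjamini} and \citet{zaliaduonis} treat maps that exactly preserve most or almost all distances.
Exact comparisons or exact neighbor lists identify a configuration in fixed dimension as the sample grows \citep{kleindessner,terada,coda}.

\paragraph{Neighborhood measures of similarity.}
\citet{groger} compute the overlap of independent models, and \citet{koepke} observe that overlap decreases as the corpus grows.
\citet{soares} show that perfect overlap for all $k$ is equivalent to perfect agreement on triplets.
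\citet{chen} derive local isometry from a surrogate of the contrastive loss.

\paragraph{Gaussian projections.}
Projections along a uniformly random direction are close to Gaussian scale mixtures \citep{sudakov,diaconis,dasgupta}, with tail estimates under concentration \citep{sodin}.
\citet{jiang} allow a log-concave direction when the projected vector is log-concave.
Neither setting covers ours, since the pair $(x,y)$ need not be concentrated and the query direction is not uniform.
Our proof borrows the potential argument of weak regularity lemmas \citep{frieze}, the idea of a gradient with few values \citep{chatterjee,eldan}, and the Gaussian shift argument for covering numbers, as used by \citet{latala}.

\section{Alignment from shared neighbors}

\begin{theorem}\label{thm:main}
Let $x$ and $y$ be $\sigma$-regular, and let $L\le D^{1/60}$. Then, for every $\theta>0$,
\[
a(\theta)\ge r-\Delta,\qquad \Delta=C\,(k/N)^{c\theta^2}+C D^{-1/120}.
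\]
More precisely, there is a random orthogonal matrix $Q$, whose law does not depend on $N$, $k$ or $\theta$, such that all objects $\omega$ outside a set of measure $Ce^{-D^{1/30}}$ satisfy
\[
\Pb_Q\big(\|Qx(\omega)-y(\omega)\|^2\le\theta\big)\ge r(\omega)-\Delta .
\]
If both models are isotropic, $\theta^2$ can be replaced by $\theta$ in $\Delta$.
\end{theorem}

\begin{proof}[Proof (sketch).]
We cut the population into pieces.
For a typical query, the scores of the two models and their average have Gaussian tails on each piece.
Two jointly Gaussian scores are rarely extreme together unless their correlation is $1-O(1/L)$.
This correlation is the inner product between the cross-moment matrices of the query's piece and the document's piece.
When it is near one, dot products are preserved on both pieces, and one Procrustes solution serves both.
Finally, no piece supplies much more than its share of the neighbors, so the pieces that match the query have total measure at least $r(\omega)-\Delta$.
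See Appendix~\ref{app:main} for the details.
\end{proof}

The squared error is thus of order $L^{-1/2}$ in general and $L^{-1}$ for isotropic models.
Appendix~\ref{app:tight} shows that both rates, and the fraction $r$, are optimal.
The theorem allows $k=1$ and covers all corpora of polynomial size.
As $L\to\infty$, it also gives a Procrustes bound with no hypothesis on dot products:
\[
\min_{Q\in\mathcal O_D}\E\|Qx-y\|^2\le 4(1-r)+o(1).
\]
The next result applies all the way down to the chance level $r=k/N$.

\begin{theorem}\label{thm:small}
Let $x$ and $y$ be $\sigma$-regular and isotropic, and let $L\le D^{1/60}$.
Let $\varphi_Q$ be the angle between $Qx$ and $y$. Then
\[
r\le C\sqrt{1+L}\ \sup_{Q\in\mathcal O_D}\E\Big[(k/N)^{\min\{1,\,\tan^2(\varphi_Q/2)\}}\Big].
\]
\end{theorem}

For example, fix $0<b<b'<1$ and let $p\to0$.
If $r\ge p^{b}$, then one orthogonal map achieves cosine similarity at least $(1-b')/(1+b')$ on a fraction at least $p^{b+o(1)}$ of the objects.
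On the sphere, we can also say exactly how large the corpus may be.

\begin{theorem}\label{thm:sphere}
Let $x$ and $y$ each be uniform on the sphere.
If $L\to\infty$ and $L/D\to0$, then $a(\theta)\ge r-o(1)$ for every fixed $\theta>0$.
This can fail if $L/D$ tends to any positive constant.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:small} rest on the following statement.

\begin{theorem}\label{thm:clt}
Let $z\in\R^n$ be $\sigma$-subgaussian with $\|z\|^2\le n$, let $n\ge C$, and put $\kappa=n^{1/120}$.
There are disjoint events $B_1,\dots,B_H$, determined by $z$ and of total probability at least $1-e^{-\kappa^5}$, with the following property.
Let $u$ be any independent random vector such that $\|u\|\le1$ and $\sqrt n\,u$ is $\sigma$-subgaussian.
With probability at least $1-e^{-\kappa^5}$ over $u$, for every $h$,
\begin{align*}
\E_h e^{a u^\Tr z}&=(1+O(1/\kappa))\,e^{va^2/2}&&\text{for }|a|\le\kappa^2,\\
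\Pb_h(u^\Tr z\ge s\sqrt v)&=(1+O(1/\kappa))\,\bar\Phi(s)&&\text{for }s\le10\kappa,\text{ if }v\ge1/4 .
\end{align*}
Here $\Pb_h$ and $\E_h$ refer to $z$ conditioned on $B_h$, $\Sigma_h$ is its covariance, and $v=u^\Tr\Sigma_hu$.
\end{theorem}

\paragraph{Comparison to prior work.}
Procrustes bounds need accurate dot products on average over all pairs.
The rigidity results above need exact agreement on all or most of their constraints.
Theorem~\ref{thm:main} uses only rankings, looks at a vanishing fraction of the pairs, and allows the models to disagree on most of those.
We know of no earlier alignment guarantee in this regime.
The price is regularity, and some such assumption is needed.
For $x$ uniform on a high-dimensional sphere, $y=x^{\otimes3}$ has exactly the same rankings but a different geometry.

\section{Recovering the isometries}

Partial overlap calls for more than one matrix.
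If $y=\pm x$ with an independent fair sign, then $\E yx^\Tr=0$ and ordinary Procrustes learns nothing, although two matrices align everything.
A short list always suffices.

\begin{corollary}\label{cor:list}
In the setting of Theorem~\ref{thm:main}, suppose that $r(\omega)\ge r_0\ge2\Delta$ outside a set of measure $\eta\in(0,1)$.
Then there are $\lceil(2/r_0)\log(1/\eta)\rceil$ orthogonal matrices such that, outside a set of measure $2\eta+Ce^{-D^{1/30}}$, each object satisfies $\|Qx-y\|^2\le\theta$ for one of them.
\end{corollary}

\begin{proof}
Take $s$ independent copies of $Q$. They all miss a given non-exceptional object with probability at most $(1-r_0/2)^s$, which is at most $\eta$ for the stated $s$.
\end{proof}

Algorithm~\ref{alg} finds such a list.
In it, $\nu$ is the law of a shared neighbor of the seed: $\nu(B)$ is proportional to the expected number of $j\in I_x\cap I_y$ with $\omega_j\in B$.

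\begin{algorithm}[h]
\caption{Procrustes on shared neighbors}\label{alg}
\begin{algorithmic}[1]
\State Draw a seed query $\omega_0\sim\mu$, and $m$ independent shared neighbors $\omega_1,\dots,\omega_m\sim\nu$
\State \Return a minimizer $\hat Q$ of $\sum_{i=1}^m\|Qx_i-y_i\|^2$ over $\mathcal O_D$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
In the setting of Theorem~\ref{thm:main}, fix $r_0,\theta>0$ and an integer $s$, and let $L\to\infty$ and $m/D\to\infty$.
Suppose that $r(\omega)\ge r_0$ outside a set of measure $o(1)$, and run Algorithm~\ref{alg} independently $s$ times.
The expected measure of the objects that no output aligns to squared error $\theta$ is at most $(1-r_0)^s+o(1)$.
\end{corollary}

So a map fitted near one query is typically valid on a constant fraction of the whole population.
The proof is in Appendix~\ref{app:main}.

\section{Conclusion \& future work}

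For concentrated high-dimensional embeddings, agreement on neighbors is explained by a few global isometries, and the overlap is a lower bound on the fraction of objects that one of them aligns.
If two models share neighbors but admit no such maps, the cause must lie outside this setting, for instance in clusters or in a low intrinsic dimension.

Our results are asymptotic, and the constants give no numerical certificate at current model sizes.
We have not determined the largest range of $L$ for general regular models.
Extending the theory to clustered embeddings, and to queries and documents with different distributions, is also open.

\appendix
\section{Proofs and additional theory}

Section~\ref{app:lemmas} contains three lemmas.
Sections~\ref{app:clt}--\ref{app:sphere} prove the theorems, and Section~\ref{app:tight} gives the matching examples.
We assume throughout that the dimension exceeds a constant, since otherwise Theorems~\ref{thm:main} and~\ref{thm:small} hold by enlarging $C$.

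\subsection{Three lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:cond}
Let $z$ be $\sigma$-subgaussian and let $B$ be an event of probability $e^{-b}$.
Then $\|\E[z\mid B]\|^2\le2\sigma^2b$.
Moreover, $\E[zz^\Tr\mid B]=\Gamma^*+P$ with $0\preceq\Gamma^*\preceq2\sigma^2I$, $P\succeq0$ and $\tr P\le4\sigma^2b$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E[W\mid B]\le b+\log\E e^W$.
Taking $W=z^\Tr\E[z\mid B]/\sigma^2$ gives the first claim.
For a projection $\Pi$ of rank $j$ and a standard Gaussian vector $G$,
\[
\E e^{\|\Pi z\|^2/4\sigma^2}=\E e^{G^\Tr\Pi z/(\sqrt2\sigma)}\le\E e^{\|\Pi G\|^2/4}=2^{j/2}.
\]
Hence $\E[\|\Pi z\|^2\mid B]\le4\sigma^2b+2\sigma^2j$.
Apply this to the eigenvectors of $\E[zz^\Tr\mid B]$ with eigenvalue above $2\sigma^2$.
\end{proof}

The next lemma cuts any subgaussian law into pieces on which linear and quadratic forms concentrate.
Let $\mathcal A_K=\{A\in\R^{n\times n}:\|A\|_F\le\sqrt n,\ \|A\|_{\rm op}\le K\}$.

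\begin{lemma}\label{lem:pieces}
Let $z\in\R^n$ be $\sigma$-subgaussian with $\|z\|^2\le n$.
Let $K\ge1$, $0<\eps\le1/2$ and $4\log(K/\eps)\le J\le c\eps^3n/K$.
There are disjoint events $B_1,\dots,B_H$, each of probability at least $e^{-CJ/\eps^2}$ and of total probability at least $1-e^{-J}$, with the following properties.
Let $m_h$ and $\Sigma_h$ be the mean and covariance of $z$ on $B_h$, let $\tilde z=z-m_h$, and let $A\in\mathcal A_K$.
\begin{enumerate}
\item[(a)] $\|m_h\|^2\le CJ/\eps^2$, and $\tilde z$ is $C$-subgaussian under $\Pb_h$. In particular, $\|\Sigma_h\|_{\rm op}\le C$.
\item[(b)] $\Pb_h\big(|\langle A,zz^\Tr-\E_hzz^\Tr\rangle|>C\eps n\big)\le2e^{-J}$.
\item[(c)] $|\E_h[f\,\langle A,\tilde z\tilde z^\Tr-\Sigma_h\rangle]|\le C\eps n$ for all complex $f$ with $\E_h|f|=1$ and $\E_h|f|^2\le e^{J/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We remove pieces one at a time, as long as the remaining event has probability at least $e^{-J}$.
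To find a piece, let $B$ be the remaining event, set $m=0$ and $\Gamma=0$, and apply the following moves while either is possible.
\begin{enumerate}
\item If $\Pb(u^\Tr(z-m)\ge s\mid B)\ge e^{-s^2/4\sigma^2}$ for some unit vector $u$ and some $s\ge1$, intersect $B$ with this event and replace $m$ by $m+su$.
\item If $\Pb(\langle A,zz^\Tr-\Gamma\rangle\ge\eps n\mid B)\ge e^{-J}$ for some $A\in\mathcal A_K$, intersect $B$ with this event and replace $\Gamma$ by $\Gamma+\eps A/2$.
\end{enumerate}
Consider any finite stage.
Let $q$ be the sum of $s^2$ over moves of the first kind, $j$ the number of moves of the second kind, and $\Pb(B)=e^{-b}$.
Then $b\le(j+1)J+q/4\sigma^2$.
The current mean $m^*=\E[z\mid B]$ satisfies the inequality imposed by every past move of the first kind.
Each such move therefore decreased $\|m^*-m\|^2$ by at least $s^2$.
By Lemma~\ref{lem:cond}, $q\le\|m^*\|^2\le2\sigma^2b$, and so $b\le2(j+1)J$.

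Suppose that $j\le16\sigma^4/\eps^2+1$, and take $\Gamma^*$ and $P$ from Lemma~\ref{lem:cond}.
The upper bound on $J$ gives $K\tr P\le\eps n/2$.
So every past move of the second kind had $\langle A,\Gamma^*-\Gamma\rangle\ge\eps n/2$, and it decreased $\|\Gamma^*-\Gamma\|_F^2$ by at least $\eps^2n/4$.
Since $\|\Gamma^*\|_F^2\le4\sigma^4n$, we get $j\le16\sigma^4/\eps^2$.
Thus $j$ never exceeds this value, $q$ stays bounded, and the process stops with $b\le CJ/\eps^2$ and $\|\Gamma\|_F\le C\sqrt n$.

The final $B$ is our piece.
As no move of the first kind is possible, all marginals of $z-m$ have Gaussian tails on it.
Together with Lemma~\ref{lem:cond}, this gives (a).
Let $W=\langle A,zz^\Tr-\Gamma\rangle$.
Then $|W|\le CKn$, and $\Pb_h(|W|\ge\eps n)\le2e^{-J}$ because no move of the second kind is possible.
For $f$ as in (c), Cauchy--Schwarz gives $\E_h|fW|\le\eps n+CKne^{-J/4}\le C\eps n$.
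The case $f=1$ yields (b).
Finally,
\[
\langle A,\tilde z\tilde z^\Tr-\Sigma_h\rangle=W-\E_hW-m_h^\Tr(A+A^\Tr)\tilde z .
\]
For a unit vector $u$, (a) and Cauchy--Schwarz give $\E_h[|f|;|u^\Tr\tilde z|>s]\le\min\{1,Ce^{J/4-cs^2}\}$, so $\E_h|f\,u^\Tr\tilde z|\le C\sqrt J$.
The last term thus contributes at most $CKJ/\eps\le C\eps n$, which proves (c).
\end{proof}

The third lemma says that a function which is insensitive to large noise takes few values.

\begin{lemma}\label{lem:net}
Let $F$ be a measurable map between Euclidean spaces, let $\xi\sim N(0,\tau I)$, and let $U$ be a set of vectors of norm at most $T$.
If $\Pb(\|F(w+\xi)-F(w)\|\le\eta)\ge1/2$ for all $w\in U$, then $F(U)$ contains a $2\eta$-net of itself with at most $4e^{T^2/\tau}$ points.
\end{lemma}

\begin{proof}
The likelihood ratio of $w+\xi$ to $\xi$ has second moment $e^{\|w\|^2/\tau}$.
By Cauchy--Schwarz, $\Pb(\|F(\xi)-F(w)\|\le\eta)\ge\frac14e^{-T^2/\tau}$.
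These events are disjoint for values $F(w)$ that are more than $2\eta$ apart.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Apply Lemma~\ref{lem:pieces} with
\begin{equation}\label{eq:param}
K=\sqrt n=\kappa^{60},\qquad\eps=\kappa^{-18},\qquad J=\kappa^5 .
\end{equation}
Then $\mathcal A_K$ is a Frobenius ball, and $\log H$, $\log(1/\Pb(B_h))$ and $\|m_h\|^2$ are at most $C\kappa^{41}$.
Fix a piece and drop its index.
For $w\in\mathbf C^n$, define
\[
Z(w)=\E e^{w^\Tr\tilde z},\qquad V(w)=\E\big[(\tilde z-\Sigma w)e^{w^\Tr\tilde z}\big].
\]
For a Gaussian vector, $V$ would vanish.
We show that $V$ points in few directions, and that $u$ is nearly orthogonal to all of them.
Put $T=\kappa^2$ and $\tau=\kappa^{16}/n$.

\paragraph{Step 1: $V$ is insensitive to complex noise.}
Let $\|w\|\le T$ and $f=e^{w^\Tr\tilde z}/Z(\Re w)$.
Then $\E|f|=1$, and $\E|f|^2\le e^{CT^2}\le e^{J/2}$ because $Z\ge1$ on $\R^n$.
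By Cauchy--Schwarz, every real unit vector $d$ satisfies
\begin{equation}\label{eq:tilt}
\E\big[|f|;\ |d^\Tr\tilde z|>s\big]\le\min\{1,2e^{CT^2-cs^2}\}.
\end{equation}
In particular, $\|V(w)\|\le CT\,Z(\Re w)$.

Let $\xi\in\mathbf C^n$ have independent $N(0,\tau/2)$ real and imaginary parts.
With $\phi_1(a)=e^a-1$ and $\phi_2(a)=e^a-1-a$,
\begin{equation}\label{eq:three}
\frac{V(w+\xi)-V(w)}{Z(\Re w)}=\E[f(\tilde z\tilde z^\Tr-\Sigma)]\,\xi+\E[f\tilde z\,\phi_2(\xi^\Tr\tilde z)]-\Sigma(w+\xi)\,\E[f\phi_1(\xi^\Tr\tilde z)],
\end{equation}
where the expectations are over $\tilde z$.
By (c), the first term has mean square at most $C\tau\eps^2n=C\kappa^{-20}$.

Let $\tilde z'$ be an independent copy of $\tilde z$, and let $S=\tilde z^\Tr\tilde z'$.
We have $\E_\xi[(\xi^\Tr\tilde z)^j\overline{(\xi^\Tr\tilde z')^l}]=\mathbf 1_{j=l}\,j!\,(\tau S)^j$, and hence
$\E_\xi[\phi_i(\xi^\Tr\tilde z)\overline{\phi_i(\xi^\Tr\tilde z')}]=\phi_i(\tau S)$.
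Let $\E'$ denote expectation with both copies weighted by $|f|$.
Since $\|\tilde z'\|\le2\sqrt n$ and $\tau T\sqrt n\le1$, \eqref{eq:tilt} gives $\E'|S|^je^{\tau|S|}\le C(T\sqrt n)^j$ for $j\le3$.
So the second term of \eqref{eq:three} has mean square at most
\[
\E'|S\phi_2(\tau S)|\le C\tau^2T^3n^{3/2}=C\kappa^{-22}.
\]
In the third term, the scalar factor has mean square at most $\E'|\phi_1(\tau S)|\le C\kappa^{-42}$, and the vector factor has mean square at most $C\kappa^{16}$.
Altogether,
\begin{equation}\label{eq:stable}
\E_\xi\|V(w+\xi)-V(w)\|\le C\kappa^{-10}Z(\Re w).
\end{equation}

\paragraph{Step 2: $V$ is nearly orthogonal to $u$.}
Let $U=\{w:\|w\|\le T,\ \|V(w)\|\ge\kappa^{-4}Z(\Re w)\}$.
By \eqref{eq:stable} and Markov's inequality, Lemma~\ref{lem:net} applies to $F=V/\|V\|$ on $\mathbf C^n=\R^{2n}$, with $\eta=C\kappa^{-6}$.
It gives a net of at most $4\exp(2n\kappa^{-12})$ unit vectors.

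Take a union bound over these vectors and over all pieces, using that $\sqrt n\,u$ is subgaussian.
With probability at least $1-e^{-\kappa^5}$, every net vector $d$ has $|u^\Tr d|\le C\kappa^{-6}$, and every piece has $|u^\Tr m_h|\le\kappa^{-4}$.
Fix such a $u$.
Since $\|V(w)\|\le CTZ(\Re w)$, we obtain, both on and off $U$,
\begin{equation}\label{eq:ortho}
|u^\Tr V(w)|\le C\kappa^{-4}Z(\Re w)\qquad\text{for all }\|w\|\le T .
\end{equation}

\paragraph{Step 3: Gaussian tails.}
Let $\psi(\zeta)=Z(\zeta u)$.
Then \eqref{eq:ortho} gives $|\psi'(\zeta)-v\zeta\psi(\zeta)|\le C\kappa^{-4}\psi(\Re\zeta)$ for $|\zeta|\le T$.
Integrating along the real axis yields $\log\psi(a)=va^2/2+O(\kappa^{-2})$.
As $|u^\Tr m_h|\le\kappa^{-4}$, the first claim follows.

For the second claim we use Cram\'er's tilting method.
Let $v\ge1/4$, $0\le s\le11\kappa$ and $a=s/\sqrt v$.
Under the law with density $e^{au^\Tr\tilde z}/\psi(a)$, the variable $W=u^\Tr\tilde z-va$ has characteristic function $\chi(b)=e^{-ibva}\psi(a+ib)/\psi(a)$.
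For $|b|\le T/2$ we have $|\chi'(b)+vb\chi(b)|\le C\kappa^{-4}$, so $|\chi(b)-e^{-vb^2/2}|\le C\kappa^{-4}|b|$.
Esseen's smoothing inequality \citep[Section~XVI.3]{feller} bounds the Kolmogorov distance from $W$ to $N(0,v)$ by
\[
\frac1\pi\int_{-T/2}^{T/2}\frac{|\chi(b)-e^{-vb^2/2}|}{|b|}\,db+\frac{C}{T\sqrt v}\le C\kappa^{-2}.
\]
Now $\Pb(u^\Tr\tilde z\ge s\sqrt v)$ equals $\psi(a)e^{-s^2}$ times the tilted expectation of $e^{-aW}\mathbf 1_{W\ge0}$.
This function of $W$ has total variation at most $2$, and its expectation under $N(0,v)$ is $e^{s^2/2}\bar\Phi(s)\ge c/(1+s)$.
The relative error is therefore $O(1/\kappa)$.
For $s<0$, use the Kolmogorov bound with $a=0$.
Restoring the shift $u^\Tr m_h$ changes the tail by a factor $1+O(\kappa^{-3})$. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:small} and Corollary~\ref{cor:alg}}\label{app:main}

Let $n=2D$ and $z=(\hat x,\hat y)$.
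Then $\|z\|^2=n$, and $z$ is $\sqrt2\sigma$-subgaussian by Cauchy--Schwarz.
We use the pieces of Section~\ref{app:clt}, with the parameters \eqref{eq:param}. Note that $L\le\kappa^2$.
Define
\[
v_x=\frac{\|S_x\|_F^2}{D},\qquad v_y=\frac{\|S_y\|_F^2}{D},\qquad M_h=\E_h\hat y\hat x^\Tr,\qquad\rho_{gh}=\frac{\langle M_g,M_h\rangle}{D\sqrt{v_xv_y}} .
\]
We have $v_x,v_y\in[1,\sigma^2]$, because $\tr S_x=D$ and $S_x\preceq\sigma^2I$.
By \eqref{eq:reg}, any law $\nu$ with density at most $e^b$ with respect to $\mu$ satisfies
\begin{equation}\label{eq:moment}
\|\E_\nu\hat x\hat x^\Tr-S_x\|_F\le C(1+b),
\end{equation}
and likewise for $y$.
Since $\kappa^{41}\le\eps\sqrt n$, the blocks $\Sigma_h^{xx},\Sigma_h^{yy},\Sigma_h^{yx}$ of $\Sigma_h$ are within $C\eps\sqrt D$ of $S_x,S_y,M_h$ in Frobenius norm.
In particular, $\|M_h\|_F\le C\sqrt D$.

\paragraph{Step 1: typical queries.}
For a query $\omega_0\in B_g$, normalize the two scores of a document as $X=x_0^\Tr\hat x/\sqrt{v_x}$ and $Y=y_0^\Tr\hat y/\sqrt{v_y}$.
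Outside a set of queries of measure $Ce^{-J/2}$, the following hold.
\begin{enumerate}
\item[(i)] The conclusions of Theorem~\ref{thm:clt} hold for $X$, $Y$ and $(X+Y)/2$.
\item[(ii)] On every piece, $X$ and $Y$ have variance $1+O(\eps)$.
\item[(iii)] On $B_h$, their covariance is $\rho_{gh}+O(\eps)$, except for pieces of total measure at most $e^{-J/2}$.
\end{enumerate}
For (i), each score has the form $u^\Tr z$ for an admissible $u$.
For (ii), apply \eqref{eq:reg} to the query, with $A=\Sigma_h^{xx}$ or $\Sigma_h^{yy}$ and $s=\kappa^{42}$, and take a union bound over $h$.
For (iii), Lemma~\ref{lem:pieces}(b) gives $y_0^\Tr\Sigma_h^{yx}x_0=\langle M_h,M_g\rangle/D+O(\eps)$ for each fixed $h$, on all but a fraction $2e^{-J}$ of $B_g$.
Average over $h$ with weights $\mu(B_h)$ and use Markov's inequality.

\paragraph{Step 2: shared neighbors need high correlation.}
Let $\beta(\rho)=(1-\rho)/(1+\rho)$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right.
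Let $\ell(q)=q\sqrt{\log(e/q)}$.
On $(0,1]$, $\ell$ is increasing, $\ell(q)/q$ is decreasing, and $\ell(q)\le\sqrt q$.
Fix a typical query and a piece satisfying (iii), and write $\beta=\beta(\rho_{gh})$.
We claim that
\begin{equation}\label{eq:key}
\Pb(j\in I_x\cap I_y\mid\omega_0,\ \omega_j\in B_h)\le p\,\min\{1+C/\kappa,\ C\ell(p)^\beta\}.
\end{equation}

Let $F_X(s)=\mu(X>s)$, and define $F_Y$ likewise.
By (i) and (ii), both are at least $(1-\delta)\bar\Phi(s)$ for $s\le3\kappa$, where $\delta=C/\kappa$.
We first show that, for $q_0=e^{-4\kappa^2}\le q\le1$,
\begin{equation}\label{eq:quant}
\Pb_h\big(F_X(X)<q,\ F_Y(Y)<q\big)\le q\,\min\{1+C/\kappa,\ C\ell(q)^\beta\}.
\end{equation}
This is trivial if $q\ge1-\delta$.
Otherwise define $t\le3\kappa$ by $(1-\delta)\bar\Phi(t)=q$.
The event implies $X\ge t$ and $Y\ge t$, so the first bound follows from the tail of $X$ on $B_h$.
The second bound is trivial if $t\le0$, so let $t>0$.
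The variance of $(X+Y)/2$ on $B_h$ is $v=(1+\rho_{gh})/2+O(\eps)$, and $v\le1+O(\eps)$.
If $v\ge1/4$, then $1/v\ge1+\beta-O(\eps)$, and (i) gives
\[
\Pb_h\big((X+Y)/2\ge t\big)\le C\bar\Phi(t/\sqrt v)\le\frac{Ce^{-(1+\beta)t^2/2}}{1+t}.
\]
If $v<1/4$, Chernoff's bound with $a=4t$ gives $Ce^{-2t^2}$, which implies the same estimate.
Since $e^{-t^2/2}\le C(1+t)q\le C\ell(q)$, this proves \eqref{eq:quant}.

If $j\in I_x$, fewer than $k$ other documents have a strictly larger score.
Given $\omega_j$, this has probability $\Pb(\mathsf q>F_X(X))$, where $\mathsf q$ is the $k$th smallest of $N-1$ independent uniform variables.
The same holds for $y$.
So the left side of \eqref{eq:key} is at most the left side of \eqref{eq:quant}, averaged over $q=\max\{\mathsf q,q_0\}$.
We have $\E\mathsf q=p$, $\E\mathsf q^2\le2p^2$, $q_0\le p/\kappa$ and $\ell(q)^\beta\le\ell(p)^\beta(1+q/p)$.
This proves \eqref{eq:key}.
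Summing over documents and pieces gives
\begin{equation}\label{eq:sum}
r(\omega_0)\le\sum_h\mu(B_h)\min\{1+C/\kappa,\ C\ell(p)^{\beta(\rho_{gh})}\}+Ce^{-J/2}/p .
\end{equation}

\paragraph{Step 3: high correlation gives an isometry.}
We use Corollary~1 of \citet{maystre}.
If $(x',y')$ is an independent copy of a pair $(x,y)$ of bounded vectors in $\R^D$, then
\begin{equation}\label{eq:maystre}
\min_{Q\in\mathcal O_D}\E\|Qx-y\|^2\le\big(2D\,\E(x^\Tr x'-y^\Tr y')^2\big)^{1/2}.
\end{equation}
They state it for empirical measures. It extends to all laws because both sides are continuous functions of the second moments.

Let $Q_h$ minimize $\E_h\|Qx-y\|^2$, and let $\gamma=(1-\rho_{gh})_++\eps$.
For two independent objects in $B_h$, expanding the square and using \eqref{eq:moment} gives
\[
D\,\E_h\big(x^\Tr x'/\sqrt{v_x}-y^\Tr y'/\sqrt{v_y}\big)^2=2-2\rho_{hh}+O(\eps).
\]
Hence $\rho_{hh},\rho_{gg}\le1+O(\eps)$.
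Also, $\|M_g-M_h\|_F^2=D\sqrt{v_xv_y}\,(\rho_{gg}+\rho_{hh}-2\rho_{gh})\ge0$.
It follows that $1-\rho_{hh}\le C\gamma$ and $\|M_g-M_h\|_F^2\le C\gamma D$.

Apply \eqref{eq:maystre} on $B_h$ to $v_x^{-1/4}x$ and $v_y^{-1/4}y$.
Unit vectors satisfy $\|aQx-by\|^2\ge ab\|Qx-y\|^2$, so $\E_h\|Q_hx-y\|^2\le C\sqrt\gamma$.
Passing from $B_h$ to $B_g$ adds $2\langle Q_h,M_h-M_g\rangle/D\le C\sqrt\gamma$ to this mean.
Lemma~\ref{lem:pieces}(b), applied to $y^\Tr Q_hx$, now gives
\begin{equation}\label{eq:align}
\|Q_hx-y\|^2\le C\sqrt{(1-\rho_{gh})_++\eps}\qquad\text{on all but a fraction $2e^{-J}$ of $B_g$.}
\end{equation}

\paragraph{Step 4: the general case.}
Let $Q=Q_h$ with probability $\mu(B_h)$, and $Q=I$ with the remaining probability.
By Markov's inequality as in (iii), we may assume that the query satisfies \eqref{eq:align} for all $h$, except for pieces of total measure $e^{-J/2}$.
In \eqref{eq:sum}, bound the minimum by $1+C/\kappa$ when $\|Q_hx_0-y_0\|^2\le\theta$.
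The other non-exceptional pieces have $\beta(\rho_{gh})\ge c\theta^2-\eps$.
Since $\ell(p)\le\sqrt p$ and $L\eps\le1$, they contribute at most $Cp^{c\theta^2}$.
This proves the statement about individual objects, and averaging over $\omega_0$ gives the bound on $a(\theta)$.

\paragraph{Step 5: the isotropic case.}
As $\Sigma_h\succeq0$, we can write
\begin{equation}\label{eq:contraction}
\Sigma_h^{yx}=(\Sigma_h^{yy})^{1/2}A_h(\Sigma_h^{xx})^{1/2},\qquad\|A_h\|_{\rm op}\le1 .
\end{equation}
Since $\|S^{1/2}-I\|_F\le\|S-I\|_F$ for $S\succeq0$, we have $\|A_h-M_h\|_F\le C\eps\sqrt D$.
Now let $Q_h$ be the random orthogonal matrix obtained by replacing each singular value of $A_h$ by an independent sign with that mean.
By Hoeffding's inequality, $\langle Q_h,M_g\rangle/D=\rho_{gh}+O(\eps)$ except with probability $2e^{-c\eps^2D}$.
By Lemma~\ref{lem:pieces}(b),
\[
y_0^\Tr Q_hx_0=\rho_{gh}+O(\eps),
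\]
except with probability $Ce^{-J}$ over the signs and $\omega_0\in B_g$.
Using this in place of \eqref{eq:align} in Step~4 gives $p^{c\theta}$, and completes the proof of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:small}, substitute the same relation in \eqref{eq:sum} and average over the query and the signs.
The function $\beta$ is Lipschitz, $\beta(\cos\varphi)=\min\{1,\tan^2(\varphi/2)\}$, and $\ell(p)^\beta\le\sqrt{1+L}\,p^\beta$.
The exceptional events contribute at most $Ce^{-J/2}/p\le p$, which is absorbed. \qed

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Use the matrices $Q_h$ of Step~3.
With probability $1-o(1)$, the seed is typical, lies in some $B_g$, and has $r(\omega_0)\ge r_0$.
Then $\nu$ has density at most $1/(pr_0)$.
By \eqref{eq:key}, it gives mass $1-o(1)$ to pieces with $\rho_{gh}\ge1-L^{-1/2}$.
By \eqref{eq:align} with $g$ and $h$ exchanged, $\E_\nu\|Q_gx-y\|^2=o(1)$.

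The empirical mean of $yx^\Tr$ has expected Frobenius error at most $m^{-1/2}$.
So the empirical mean loss is uniformly within $O(\sqrt{D/m})$ of the loss under $\nu$, and $\E_\nu\|\hat Qx-y\|^2\to0$ in probability.
Hence $\E_\nu\|(\hat Q-Q_g)x\|^2\to0$.
By \eqref{eq:moment} and $L=o(\sqrt D)$, the same holds with $\mu$ in place of $\nu$.
Thus $\hat Qx$ and $Q_gx$ differ by $o(1)$ outside a set of measure $o(1)$.

Finally, $Q_g$ has the law of the matrix $Q$ of Step~4.
By Theorem~\ref{thm:main} at $\theta/2$, all but $o(1)$ of the objects are missed by $s$ independent copies with probability at most $(1-r_0)^s+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{app:sphere}

We prove the positive statement here. The counterexample is in Section~\ref{app:tight}.
Fix a small $\eta>0$. Constants are absolute, and $o(1)$ refers to the limit with $\eta$ fixed.
Let $t=\sqrt{2L}$, and apply Lemma~\ref{lem:pieces} to $z=(\hat x,\hat y)$ with $K=1$, $\eps=\eta^4$ and $J=t^2/\eta^5$.
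There are $e^{o(D)}$ pieces, each has measure $e^{-o(D)}$, and the uncovered set has measure $o(p)$.
Let $u=(x_0,y_0)/2$.

\paragraph{Step 1: exponential moments.}
We show that, with probability $1-o(1)$ over the query, every piece satisfies
\begin{equation}\label{eq:mgf}
\log\E_he^{tu^\Tr z}\le\tfrac12t^2u^\Tr\Sigma_hu+C\eta t^2 .
\end{equation}
Fix a piece, and let $\Lambda(w)=\log\E_he^{w^\Tr\tilde z}$ and $R(w)=\Lambda(w)-\frac12w^\Tr\Sigma_hw$.
As $\Lambda$ is convex and $0\le\Lambda(w)\le C\|w\|^2$, both gradients have norm at most $C\|w\|$.
With $f=e^{w^\Tr\tilde z-\Lambda(w)}$,
\[
\nabla^2R(w)=\E_h[f(\tilde z\tilde z^\Tr-\Sigma_h)]-\nabla\Lambda(w)\nabla\Lambda(w)^\Tr .
\]
So (c) gives $\|\nabla^2R(w)\|_*\le C\eps n$ for $\|w\|\le t/\eta^2$.

This Hessian may have a few large eigenvalues, which we remove with a Moreau envelope.
Take a constant $\lambda\ge\max\{1,2\|\Sigma_h\|_{\rm op}\}$, so that $\nabla^2R\succeq-\lambda I/2$, and let
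\[
\bar R(w')=\min_w\big\{R(w)+\tfrac\lambda2\|w-w'\|^2\big\}.
\]
The minimizer satisfies $w'=w+\nabla R(w)/\lambda$.
This map is the gradient of a $\frac12$-strongly convex function and fixes $0$, so it is a diffeomorphism with $\|w\|/2\le\|w'\|\le C\|w\|$.
Moreover,
\[
\nabla\bar R(w')=\nabla R(w),\qquad\nabla^2\bar R(w')=\nabla^2R(w)\big(I+\nabla^2R(w)/\lambda\big)^{-1}.
\]
Hence $\|\nabla^2\bar R\|_{\rm op}\le\lambda$ everywhere, and $\|\nabla^2\bar R\|_*\le C\eps n$ on the ball of radius $t/(2\eta^2)$.

Let $\xi\sim N(0,\tau I)$ with $\tau=t^2/(\eta^2n)$, so that $\Pb(\|\xi\|>2t/\eta)\le e^{-n/2}\le\eps$.
For $\|w'\|\le Ct$ and $s\in[0,1]$, it follows that $\E\|\nabla^2\bar R(w'+s\xi)\|_*\le C\eps n$.
By the heat equation,
\[
|\E\bar R(w'+\xi)-\bar R(w')|\le C\tau\eps n=C\eta^2t^2 .
\]
As a function of $w'$, this difference has Hessian of norm at most $2\lambda$.
Taylor's formula with a step of length $\eta t$ then bounds its gradient by $C\eta t$.
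The Gaussian Poincar\'e inequality bounds the total variance of $\nabla\bar R(w'+\xi)$ by $\tau\E\|\nabla^2\bar R(w'+\xi)\|_F^2\le C\eta^2t^2$.
Together,
\[
\E\|\nabla\bar R(w'+\xi)-\nabla\bar R(w')\|\le C\eta t .
\]
By Lemma~\ref{lem:net}, the set $\{\nabla R(w):\|w\|\le t\}$ has a $C\eta t$-net of at most $4e^{C\eta^2n}$ vectors, each of norm at most $Ct$.
A union bound over these vectors and all pieces gives, with probability $1-o(1)$, that $|u^\Tr\nabla R(w)|\le C\eta t$ for all $\|w\|\le t$.
Thus $|R(tu)|\le C\eta t^2$.
Another union bound gives $|u^\Tr m_h|=o(t)$ for all $h$, and \eqref{eq:mgf} follows.

\paragraph{Step 2: a shared neighbor's matrix aligns the query.}
Concentration on the sphere has two consequences.
First, for any family of $e^{o(D)}$ matrices $A$ of bounded operator norm, with probability $1-o(1)$,
\begin{equation}\label{eq:jl}
\|Ax_0\|=\|A\|_F/\sqrt D+o(1)\quad\text{for the whole family,}
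\end{equation}
and likewise for $y_0$.
Second, if $\|A\|_{\rm op}\le1$, conditioning on a piece moves the mean of $x^\Tr Ax$ by $o(1)$.
As $\|m_h\|^2=o(D)$, this gives $\|(\Sigma_h^{xx})^{1/2}-I\|_F^2\le\|\Sigma_h^{xx}-I\|_*=o(D)$, and the same for $y$.
With $A_h$ as in \eqref{eq:contraction}, we obtain with probability $1-o(1)$ that
\[
u^\Tr\Sigma_hu=\tfrac12(1+y_0^\Tr A_hx_0)+o(1)\qquad\text{for all }h .
\]

The cap $\{x_0^\Tr\hat x\ge(1-\eta)t\}$ has measure $p^{(1-\eta)^2+o(1)}$, which exceeds $p$ by a diverging factor.
So, with probability $1-o(1)$, this cap and its analogue for $y$ each contain at least $k$ documents, and all shared neighbors have $u^\Tr z\ge(1-\eta)t$.
By \eqref{eq:mgf} and Chernoff's bound, this inequality has probability $o(p)$ on every piece with $y_0^\Tr A_hx_0\le1-C_1\eta$, for a large constant $C_1$.
These pieces therefore contribute $o(1)$ to $r$.

Let $Q_h$ be an orthogonal polar factor of $A_h$.
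Then $\|2A_h-Q_h\|_{\rm op}\le1$, so $y_0^\Tr Q_hx_0\ge2y_0^\Tr A_hx_0-1$.
Let $\omega_*$ be a uniformly chosen document of $I_x$, let $h(\omega_*)$ be its piece, and let $\gamma=4C_1\eta$.
We have shown that
\begin{equation}\label{eq:edge}
\Pb\big(\omega_*\text{ lies in a piece and }\|Q_{h(\omega_*)}x_0-y_0\|^2\le\gamma\big)\ge r-o(1).
\end{equation}

\paragraph{Step 3: the neighbor is nearly independent of the query.}
We claim that, uniformly over complex functions with $|f|,|f'|\le1$,
\begin{equation}\label{eq:mix}
\E f(\omega_0)f'(\omega_*)=\E_\mu f\ \E_\mu f'+o(1).
\end{equation}
The choice of $\omega_*$ depends only on the $x$-embeddings, since ties have probability zero.
So we may replace $f$ and $f'$ by their conditional expectations given $x$.
The law of $(x_0,x_*)$ is rotation invariant.
Let $\alpha=x_0^\Tr x_*$, and let $W$ be a coordinate of an independent uniform unit vector in $\R^{D-1}$.
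By the Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials, the transition operator acts on harmonics of degree $j\ge1$ as multiplication by $\E(\alpha+i\sqrt{1-\alpha^2}\,W)^j$.
This has modulus at most $\E|\alpha|+\E|W|$.
Given $x_0$, the law of $x_*$ has density at most $1/p$, so $\E|\alpha|\le C\sqrt{L/D}=o(1)$.
This proves \eqref{eq:mix}.

\paragraph{Step 4: one matrix.}
Let $d(g,h)=\|Q_g-Q_h\|_F/\sqrt D$.
Let $G$ be the set of queries that satisfy \eqref{eq:jl} for all the matrices $Q_g-Q_h$, and that have $\|Q_gx_0-y_0\|^2\le\gamma$ for some $g$.
Let $g(\omega_0)$ be the first such index, and set
\[
\Psi(\omega_0,\omega)=\exp\big(-d(g(\omega_0),h(\omega))^2/\sqrt\gamma\big),
\]
with $\Psi=0$ if $\omega_0\notin G$ or $\omega$ lies in no piece.
On the event in \eqref{eq:edge}, a query in $G$ has $d(g(\omega_0),h(\omega_*))\le2\sqrt\gamma+o(1)$.
Hence $\E\Psi(\omega_0,\omega_*)\ge r-5\sqrt\gamma-o(1)$.

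By the Fourier representation of the Gaussian kernel, $\Psi$ is an average of products $f(\omega_0)f'(\omega)$ with $|f|,|f'|\le1$.
By \eqref{eq:mix}, the same lower bound holds for an independent $\omega\sim\mu$, and therefore for some fixed piece $h$.
So the queries in $G$ with $d(g(\omega_0),h)^2\le\gamma^{1/4}$ have measure at least
\[
r-5\sqrt\gamma-\exp(-\gamma^{-1/4})-o(1).
\]
Each of them satisfies $\|Q_hx_0-y_0\|\le\sqrt\gamma+\gamma^{1/8}+o(1)$.
Since $\eta$ can be taken arbitrarily small, the theorem follows. \qed

\subsection{Tightness of the bounds}\label{app:tight}

In each example we first let $k\to\infty$ with $p$ and $D$ fixed.
Both scores have the same continuous law, which does not depend on the query.
So $r$ tends to the probability that both exceed its upper $p$-quantile, divided by $p$.
We then let $D\to\infty$.

\paragraph{The fraction.}
Let $x$ be uniform on the sphere and let $y=R^hx$, where $R$ is the cyclic shift of coordinates and $h$ is independent and uniform on $\{1,\dots,m\}$.
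Pairs with the same label have equal scores, so $r\ge1/m$.
For distinct labels, $\|R^hx-R^{h'}x\|^2\to2$ in probability.
Hence $a(\theta)\le1/m+o(1)$ for $\theta<1/2$.

\paragraph{The error and the exponent.}
Fix $s\in(0,1)$, and let
\[
x=(\sqrt{1-s}\,w_0,\ \sqrt s\,w_1),\qquad y=(\sqrt{1-s}\,w_0,\ \sqrt s\,w_2),
\]
where $w_0\in\R^{D-d}$ and $w_1,w_2\in\R^d$ are independent uniform unit vectors.
For $d=D/2$ and for $d=sD$, both models are regular with an absolute constant.
Uniformly in $Q$, we have $y^\Tr Qx\le1-s+o(1)$ with probability $1-o(1)$, so $a(s)\to0$.

The standardized scores tend to a bivariate normal pair $(G_1,G_2)$.
Its correlation is $\rho\ge1-2s^2$ if $d=D/2$, and $\rho=1-s$ in the isotropic case $d=sD$.
Let $\bar\Phi(t)=p$.
The derivative of an orthant probability in $\rho$ is the density at its corner, so
\[
\Pb(G_1>t,\,G_2\le t)=\int_\rho^1\frac{e^{-t^2/(1+b)}}{2\pi\sqrt{1-b^2}}\,db\le Cp\sqrt{(1+L)(1-\rho)} .
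\]
Thus $r$ can be close to $1$ while $a(\theta)\to0$, whenever $\theta^2(1+L)$ is small.
For isotropic models, this happens whenever $\theta(1+L)$ is small.
These are the two rates in Theorem~\ref{thm:main}.

For fixed $\rho$ and $p\to0$, we also have $\Pb(G_2>t\mid G_1>t)=p^{(1-\rho)/(1+\rho)+o(1)}$.
So the isotropic example attains Theorem~\ref{thm:small} up to a factor $p^{o(1)}$.

\paragraph{The corpus size.}
Let $x$ be uniform on the sphere.
Let $y=x$ if the first coordinate of $x$ is positive, and otherwise negate all the other coordinates.
Then $y$ is also uniform.
If $L/D\to\lambda>0$, the cosine threshold for neighbors tends to $\alpha=\sqrt{1-e^{-2\lambda}}>0$.
Pairs in the same hemisphere have equal scores, and a uniformly random pair at angle $\varphi$ is separated with probability $\varphi/\pi$.
Hence $r\ge1-\arccos(\alpha)/\pi-o(1)$, which exceeds $1/2$ by a constant.

On the other hand, $y=-x+o(1)$ on almost all of the second hemisphere.
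For every $Q$, the quantities $\|Qx-x\|^2$ and $\|Qx+x\|^2$ concentrate around two numbers that sum to $4$.
So $a(\theta)\le1/2+o(1)$ for every $\theta<2$, which proves the last claim of Theorem~\ref{thm:sphere}.

\end{document}
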